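# A Short Proof of the High Probability Bound for Cross-Learning Contextual Bandits with Unknown Context Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual bandits with cross learning, playing an arm reveals its loss in every context. For adversarial losses and i.i.d. contexts from an unknown distribution, Huang and Huang (2025a) showed that the algorithm of Schneider and Zimmert (2023) has regret $\widetilde O(\sqrt{KT})$ with high probability. We give a short, self-contained proof for the same algorithm and parameters. An algebraic identity splits the bias of the loss estimator into a linear term and a remainder. The linear term reduces to a martingale with bounded increments, and the remainder cancels the variance caused by the comparator. The proof needs no truncation and no estimate of the mean of a random importance weight. It bounds the regret by $O(\sqrt{KT\log K\log(KT/\delta)})$ with probability at least $1-\delta$.

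## 1 Introduction

A contextual bandit learner sees a context, picks one of $K$ arms, and pays that arm's loss, for $T$ rounds. Under *cross learning*, it also finds out what the chosen arm would have cost in every other context. A bidder in a first-price auction has such feedback: once she knows whether her bid won, she can compute its utility under any private value.

Suppose that the losses are adversarial and the contexts are drawn i.i.d. from an unknown distribution. Schneider and Zimmert (2023) designed an algorithm with expected regret $\widetilde O(\sqrt{KT})$ for this setting, whatever the number of contexts. Huang and Huang (2025a) strengthened the guarantee as follows.

**Theorem 1 (Informal).** *Against any fixed policy, the Schneider–Zimmert algorithm has regret $\widetilde O(\sqrt{KT\log(1/\delta)})$ with probability at least $1-\delta$.*

This paper gives a simpler proof. The formal statement is in Section 4, and every lemma we use is proved here.

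### 1.1 Technical Overview

The algorithm runs in epochs of length $L$. In epoch $e$ it divides observed losses by $\widehat f_e+\frac32\gamma$, where $\widehat f_e$ estimates the vector $f_e$ of observation probabilities and $\gamma$ is a small shift. The difficulty is that this denominator is random.

Huang and Huang (2025a) split the regret into six terms. They import five lemmas from Schneider and Zimmert (2023), apply martingale inequalities eight more times, and truncate with four families of indicators. (All comparisons refer to the arXiv version of their paper.) Our proof has one good event and two untruncated martingales. Two observations make this possible.

**The bias can be linearized pathwise.** The relative bias of the loss estimator is exactly $\epsilon_e+b_e$. Here $\epsilon_e$ is linear in $\widehat f_e-f_e$, and $b_e$ combines the shift with the second-order error. Ordinary concentration within one epoch already shows that the shift dominates that error. So $b_e$ is positive and of known size, and the nonlinear part needs no further probabilistic argument.

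**The linear part can be revealed one sample at a time.** A whole epoch may contribute order $L/\gamma$ to the bias, which is why a martingale indexed by epochs needs truncation. But $\epsilon_e$ is a sum over sampled contexts, and one context always contributes $O(1/\gamma)$. Freedman's inequality then applies directly.

The dependence on $\delta$ also comes out as stated. The last display of the earlier proof contains a term of order $L\log(1/\delta)$, which grows like $\log^{3/2}(1/\delta)$. Our corresponding term is $O(L)$, so the $\widetilde O$ hides no power of $\log(1/\delta)$.

### 1.2 Related Works

Balseiro et al. (2019) introduced cross learning and obtained $\widetilde O(\sqrt{KT})$ regret for adversarial losses when the context distribution is known. Besides the algorithm, we take two ideas from Schneider and Zimmert (2023). One is stability on a good event: our Lemma 3 is a variant of their Lemmas 6–9. The other is an auxiliary iterate that uses the true observation probabilities during the current epoch.

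The closest work is Huang and Huang (2025a). We follow them in concentrating the estimation error over all epochs, in delaying the frequency samples in the filtration, and in paying for the comparator's variance with its negative bias. The last device comes from implicit exploration (Kocák et al., 2014; Neu, 2015).

Huang and Huang (2025b) extend the expected regret bound to graphical feedback. They also condition on the loss observations while keeping the frequency sample fresh, and they compare the real and auxiliary iterates by a softmax stability inequality. Lemma 2(b) and inequality (8) play those roles here.

## 2 Problem Statement

There are $K\ge2$ arms and a context set $[C]$. An oblivious adversary fixes losses $\ell_{t,c}(a)\in[0,1]$ in advance. In round $t\in[T]$, a context $c_t$ is drawn independently from an unknown distribution $\nu$. The learner sees $c_t$, plays $a_t$, and observes $\ell_{t,c}(a_t)$ for all $c$. Its regret against a policy $\pi:[C]\to[K]$ is

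$$\mathrm{Reg}(\pi)=\sum_{t=1}^T\big(\ell_{t,c_t}(a_t)-\ell_{t,c_t}(\pi_{c_t})\big).$$

As in Huang and Huang (2025a), $\pi$ is arbitrary but fixed before play.

**Notation.** For arrays indexed by contexts and arms, write

$$\langle u,y\rangle=\sum_c\nu(c)\sum_a u_c(a)\,y_c(a).$$

A vector in $\mathbb R^K$ is viewed as an array that is constant in $c$. Products, quotients and inequalities are entrywise, and $\propto$ means normalization over arms in each context. We identify $\pi_c$ with a point mass. If the rows of $u$ and $u'$ are probability vectors and $y\ge0$, Jensen's inequality gives

$$\langle u-u',y\rangle^2\le\langle u,y\rangle^2+\langle u',y\rangle^2\le\langle u+u',y^2\rangle.\tag{1}$$

## 3 The Algorithm in Schneider and Zimmert (2023)

### 3.1 Intuition behind the Algorithm

The algorithm runs exponential weights, that is, FTRL with the entropy regularizer, in every context. Importance weighting requires the probability of observing each arm, which depends on $\nu$ and on the changing iterate. Rejection sampling against an old snapshot $s_e$ freezes this probability during epoch $e$ at

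$$f_e(a)=\tfrac12\sum_c\nu(c)\,s_{e,c}(a).$$

The snapshot is taken two epochs early, so the epoch in between supplies fresh contexts for estimating $f_e$.

### 3.2 A Formal Description of the Algorithm

Let $L=2n$ be even. Epoch $e$ is $\mathcal T_e=\{(e-1)L+1,\dots,eL\}$, and it is divided into $n$ consecutive pairs of rounds. If the last epoch is incomplete, we pad it with zero losses, which leaves the regret unchanged. Write $\tau\prec t$ if round $\tau$ lies in an earlier pair than round $t$.

**Algorithm 1** (parameters $\eta,\gamma,L$). The iterates and snapshots are

$$p_t\propto\exp\Big(-\eta\sum_{\tau\prec t}\widehat\ell_\tau\Big),\qquad s_1=s_2\equiv\frac1K,\qquad s_{e+2}=p_{eL}.$$

In epoch 1, play uniformly and set $\widehat\ell_t=0$. In each pair of an epoch $e\ge2$, do the following.

1. Let $q_{t,c}=p_{t,c}$ if $p_{t,c}\ge s_{e,c}/2$, and $q_{t,c}=s_{e,c}$ otherwise. In both rounds, play $a_t\sim q_{t,c_t}$.
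2. Toss a fair coin to make one round the *loss round* and the other the *frequency round*.
3. Keep the loss round $t$ with probability $s_{e,c_t}(a_t)/(2q_{t,c_t}(a_t))$.
4. For both rounds, let $I_t(a)$ be the indicator that $t$ is a kept loss round with $a_t=a$, and set

$$\widehat\ell_t=\frac{2\,\ell_t\,I_t}{\widehat f_e+\frac32\gamma},\qquad\text{where}\quad \widehat f_e=\frac1n\sum_{i=1}^n\frac{s_{e,x_{e,i}}}2.$$

Here $X_e=(x_{e,1},\dots,x_{e,n})$ lists the contexts of the frequency rounds of epoch $e-1$. Since $s_2$ is uniform, $\widehat f_2\equiv1/(2K)$ whichever contexts are used, and we take $X_2=(c_1,\dots,c_n)$.

## 4 Main Result and Analysis

**Theorem 1 (Formal).** *Let $\delta\in(0,1)$. Run Algorithm 1 with*

$$\iota=2\log\frac{8KT}\delta,\qquad L=\sqrt{\frac{\iota KT}{\log K}},\qquad\gamma=\frac{16\iota}L,\qquad\eta=\frac\gamma{2(2L\gamma+\iota)},$$

*where $L$ is rounded up to an even integer. Then for every policy $\pi$, with probability at least $1-\delta$,*

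$$\mathrm{Reg}(\pi)\le274\sqrt{\iota KT\log K}=\widetilde O\Big(\sqrt{KT\log\tfrac1\delta}\Big).$$

This section decomposes the regret and bounds the term that drives the cancellation. The appendix bounds the other three terms.

The parameters satisfy $\eta=\gamma/(66\iota)=8/(33L)$. Put

$$B=\gamma KT\le16\sqrt{\iota KT\log K}.$$

We may assume $\gamma\le1$, since otherwise $\mathrm{Reg}(\pi)\le T\le B$. From now on, unrestricted sums over rounds or pairs omit the first epoch, so they cover at most $T$ rounds. Inside such a sum, $e$ is the current epoch.

### 4.1 Regret Decomposition

Define vectors in $\mathbb R^K$ by

$$d_e=f_e+\tfrac32\gamma,\qquad w_e=\frac\gamma{d_e},\qquad\epsilon_e=\frac{\widehat f_e-f_e}{d_e}.$$

By the definition of $f_e$,

$$w_e\le\tfrac23,\qquad\langle s_e,w_e\rangle=2\gamma\sum_a\frac{f_e(a)}{d_e(a)}\le2\gamma K.\tag{2}$$

We have $\widehat f_e+\frac32\gamma=(1+\epsilon_e)d_e$ and $f_e=(1-\frac32w_e)d_e$. This gives the identity on which the proof rests:

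$$\frac{f_e}{\widehat f_e+\frac32\gamma}=1-\epsilon_e-b_e,\qquad\text{where}\quad b_e=\frac{\frac32w_e-\epsilon_e^2}{1+\epsilon_e}.\tag{3}$$

Let $G$ be the event that, for all $e\ge2$ and $t\in\mathcal T_e$,

$$\text{(G1)}\ \ \epsilon_e^2\le\frac{w_e}4,\qquad\text{(G2)}\ \ \eta\sum_{\tau\in\mathcal T_e}\widehat\ell_\tau\le\frac13,\qquad\text{(G3)}\ \ \frac{s_e}2\le p_t\le2s_e.$$

Lemma 3 shows that $G$ has high probability. We never condition on $G$; we only use it to bound realized quantities. On $G$, by (2),

$$|\epsilon_e|\le\tfrac12,\qquad q_t=p_t,\qquad\sum_t\langle p_t,w_e\rangle\le4B.\tag{4}$$

For a pair $P$, let $\mathbb E_P$ be the expectation given everything before $P$, and put

$$Y_P=\sum_{t\in P}\Big(\ell_{t,c_t}(a_t)-\ell_{t,c_t}(\pi_{c_t})-\langle q_t-\pi,\widehat\ell_t\rangle\Big).$$

For $t\in P$ we have $\mathbb E_PI_t=f_e/2$, by Lemma 2(a). So (3) gives $\mathbb E_P\widehat\ell_t=(1-\epsilon_e-b_e)\ell_t$, and hence

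$$\mathbb E_PY_P=\sum_{t\in P}\langle q_t-\pi,(\epsilon_e+b_e)\ell_t\rangle.$$

The first epoch costs at most $L$. Therefore, on $G$,

$$\begin{aligned}\mathrm{Reg}(\pi)\le L&+\underbrace{\sum_t\langle p_t-\pi,b_e\ell_t\rangle}_{\mathbf{bias}}+\underbrace{\sum_t\langle p_t-\pi,\epsilon_e\ell_t\rangle}_{\mathbf{linear}}\\&+\underbrace{\sum_P(Y_P-\mathbb E_PY_P)}_{\mathbf{noise}}+\underbrace{\sum_t\langle p_t-\pi,\widehat\ell_t\rangle}_{\mathbf{ftrl}}.\end{aligned}\tag{5}$$

### 4.2 Identifying a Negative Term

The variances of $\mathbf{linear}$ and $\mathbf{noise}$ involve

$$W=\sum_t\langle\pi,w_e\rangle,$$

which can be of order $T$ if the learner rarely plays the arms of $\pi$. The $\mathbf{bias}$ term compensates for this. On $G$, (G1) and $|\epsilon_e|\le\frac12$ give $\frac56w_e\le b_e\le3w_e$.

The compensation is weighted by the comparator's losses, so we must keep that weight in the variances too. Accordingly, in place of $W$ we work with

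$$V=\sum_t\langle\pi,w_e\ell_t\rangle\in[0,W].$$

By (4) and $\ell_t\le1$, on $G$,

$$\mathbf{bias}\le12B-\tfrac56V.\tag{6}$$

Appendix B shows that, with high probability, the other three terms sum to at most $O(L\log K+B)+\frac{17}{32}V$. Since $\frac{17}{32}<\frac56$, the quantity $V$ drops out.

## 5 Conclusions

The high probability bound for the Schneider–Zimmert algorithm follows from identity (3), a stability event, and two martingale bounds. The identity uses only that the denominator is a shifted empirical mean. It may therefore be useful for other algorithms with estimated importance weights.

## Appendix A. Useful Lemmas

Let $\rho=\delta/(8KT)$, so that $\log(1/\rho)=\iota/2=\gamma L/32$. Our only concentration tool is a standard form of Freedman's inequality (Freedman, 1975; Beygelzimer et al., 2011).

**Lemma 1.** *Let $Z_1,\dots,Z_m$ be adapted to a filtration $(\mathcal F_i)$, and write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{i-1}]$. Let $\lambda>0$ be a constant with $\lambda|Z_i|\le1$ for all $i$. With probability at least $1-\rho$,*

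$$\sum_i(Z_i-\mathbb E_iZ_i)\le\lambda\sum_i\mathbb E_iZ_i^2+\frac{\gamma L}{32\lambda}.$$

*Proof.* Since $\exp(x)\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E_i\exp(\lambda Z_i)\le\exp\big(\lambda\mathbb E_iZ_i+\lambda^2\mathbb E_iZ_i^2\big).$$

So $\exp\big(\sum_i(\lambda Z_i-\lambda\mathbb E_iZ_i-\lambda^2\mathbb E_iZ_i^2)\big)$ has mean at most 1. Apply Markov's inequality. ∎

Let $R_e=(I_t)_{t\in\mathcal T_e}$ record the observations kept in epoch $e$. Although $X_e$ is drawn before $R_e$, the next lemma lets us reveal it afterwards.

**Lemma 2.** *Let $e\ge2$.*

*(a) Condition on everything before a pair $P$ of epoch $e$. Then $\Pr(I_t(a)=1)=f_e(a)/2$ for $t\in P$. The context of the frequency round has law $\nu$ and is independent of $(I_t)_{t\in P}$.*

*(b) Given $\mathcal H_e=\sigma(R_2,X_2,\dots,R_{e-1},X_{e-1},R_e)$, the entries of $X_e$ are i.i.d. with law $\nu$.*

*Proof.* (a) Both rounds use the same array $q_t$, which is fixed before $P$. So the two rounds and the coin are independent. Round $t$ is a kept loss round with arm $a$ with probability

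$$\frac12\sum_c\nu(c)\,q_{t,c}(a)\,\frac{s_{e,c}(a)}{2q_{t,c}(a)}=\frac{f_e(a)}2.$$

The coin and the outcome of the loss round determine the indicators. Given these, the other context still has law $\nu$.

(b) At most one indicator in a pair is nonzero. So by (a), the joint law of a pair's indicators depends only on $f_e$. Let $\mu_e$ be the $n$-fold product of that law.

The loss estimates of epoch $j$ are functions of $(s_j,R_j,X_j)$. By induction, $s_e$ and $\mu_e$ are functions of $(R_j,X_j)_{j\le e-2}$. Multiplying the probabilities in (a) in chronological order, we find that $(R_j,X_j)_{j\ge2}$ has mass function

$$\prod_{j\ge2}\mu_j(R_j)\,\nu^{\otimes n}(X_j).$$

Sum out the indices $j>e$, starting from the last. In the remaining product, $X_e$ appears only in the factor $\nu^{\otimes n}(X_e)$. ∎

**Lemma 3.** $\Pr(G)\ge1-2KT\rho$.

*Proof.* Let $g_e=\frac1n\sum_{t\in\mathcal T_e}I_t$. Fix $e\ge2$ and an arm $a$, and condition on the first $e-2$ epochs, which determine $s_e$. By Lemma 2(a), each of $\widehat f_e(a)$ and $g_e(a)$ averages $n$ variables in $[0,1]$ with conditional mean $f_e(a)$. Their conditional second moments are thus at most $d_e(a)$.

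Apply Lemma 1 to these variables and to their negatives, with $\lambda=\frac14\sqrt{w_e(a)}$, and divide by $n$. The resulting deviation bound is $\lambda d_e(a)+\gamma/(16\lambda)=\frac12\sqrt{\gamma d_e(a)}$. Over all $e$ and $a$, there are at most $4KT/L\le2KT$ applications. So with probability at least $1-2KT\rho$, for all $e\ge2$,

$$|\widehat f_e-f_e|,\ |g_e-f_e|\ \le\ \tfrac12\sqrt{\gamma d_e}\ \le\ \tfrac18d_e+\tfrac12\gamma.\tag{7}$$

The first inequality in (7) gives (G1).

For (G2), note that (7) gives $g_e\le\frac98d_e-\gamma$ and $\widehat f_e+\frac32\gamma\ge\frac78d_e-\frac12\gamma$. Hence

$$\eta\sum_{t\in\mathcal T_e}\widehat\ell_t\le\eta L\,\frac{g_e}{\widehat f_e+\frac32\gamma}\le\frac8{33}\cdot\frac97<\frac13.$$

For (G3), write $p_t\propto s_e\exp(-y)$, where $y/\eta$ is the sum of the estimates added since the snapshot. These come from at most two epochs and one further pair. That pair contributes at most $4\eta/(3\gamma)=2/(99\iota)<\frac1{50}$ to $y$. Therefore $0\le y\le\frac23+\frac1{50}<\log2$. Both $\exp(-y)$ and the normalizing constants lie in $[\frac12,1]$, which proves (G3). ∎

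## Appendix B. Detailed Proof of Theorem 1

It remains to bound the last three terms of (5). We apply Lemma 1 twice more, both times with $\lambda=\gamma/32$, so that its additive term equals $L$.

### B.1 Upper Bounding $\mathbf{linear}$

The error $\epsilon_e$ is centered, but its coefficient $p_t$ depends on $X_e$. We first remove this dependence. For $t\in\mathcal T_e$ and $\theta\in[0,1]$, let

$$z_t=\eta\sum_{\tau\in\mathcal T_e,\ \tau\prec t}\widehat\ell_\tau,\qquad p_t^\theta\propto p_t\exp(-\theta\epsilon_ez_t),\qquad\widetilde p_t=p_t^1.$$

Thus $\widetilde p_t$ is the iterate obtained by replacing each estimate of the current epoch with

$$(1+\epsilon_e)\widehat\ell_\tau=2\ell_\tau I_\tau/d_e.$$

This expression does not involve $X_e$, so $\widetilde p_t$ is $\mathcal H_e$-measurable.

**Replacing $p_t$ by $\widetilde p_t$.** On $G$ we have $0\le z_t\le\frac13$ and $|\epsilon_ez_t|\le\frac16$. Hence $p_t^\theta\le\exp(\frac13)p_t\le\frac32p_t$. Differentiating, and then using Cauchy–Schwarz and (G1),

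$$\Big|\frac{d}{d\theta}\langle p_t^\theta,\epsilon_e\ell_t\rangle\Big|=\Big|\sum_c\nu(c)\operatorname{Cov}_{p^\theta_{t,c}}(\epsilon_ez_{t,c},\,\epsilon_e\ell_{t,c})\Big|\le\tfrac13\langle p_t^\theta,\epsilon_e^2\rangle\le\tfrac18\langle p_t,w_e\rangle.$$

Integrating over $\theta$ and using (4), we get on $G$

$$\sum_t\langle p_t-\widetilde p_t,\epsilon_e\ell_t\rangle\le\tfrac12B.\tag{8}$$

**A martingale over the frequency samples.** Let $v_{e,i}=s_{e,x_{e,i}}\in[0,1]^K$, and put

$$Z_{e,i}=\frac1L\sum_{t\in\mathcal T_e}\Big\langle\widetilde p_t-\pi,\ \frac{v_{e,i}\,\ell_t}{d_e}\Big\rangle.$$

Let $\mathbb E_{e,i}$ be the expectation given $\mathcal H_e$ and $x_{e,1},\dots,x_{e,i-1}$. These $\sigma$-algebras increase in the lexicographic order of $(e,i)$, and each $Z_{e,i}$ is measurable with respect to the next one.

By Lemma 2(b), $\mathbb E_{e,i}v_{e,i}=2f_e$. Since $\widehat f_e-f_e=\frac1L\sum_i(v_{e,i}-2f_e)$,

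$$\sum_t\langle\widetilde p_t-\pi,\epsilon_e\ell_t\rangle=\sum_{e,i}\big(Z_{e,i}-\mathbb E_{e,i}Z_{e,i}\big).$$

On every sample path, $|Z_{e,i}|\le2/(3\gamma)$. Jensen's inequality over $t$, inequality (1), and $(v_{e,i}\ell_t)^2\le v_{e,i}\ell_t$ give

$$\sum_{i=1}^n\mathbb E_{e,i}Z_{e,i}^2\le\frac nL\sum_{t\in\mathcal T_e}\Big\langle\widetilde p_t+\pi,\frac{2f_e\ell_t}{d_e^2}\Big\rangle\le\frac1\gamma\sum_{t\in\mathcal T_e}\langle\widetilde p_t+\pi,w_e\ell_t\rangle.$$

On $G$, the right side sums over $e$ to at most $(6B+V)/\gamma$, by (4) and $\widetilde p_t\le\frac32p_t$. Apply Lemma 1 and add (8). On $G$, outside an event of probability at most $\rho$,

$$\mathbf{linear}\le\tfrac12B+\tfrac1{32}(6B+V)+L\le L+B+\tfrac1{32}V.\tag{9}$$

### B.2 Upper Bounding $\mathbf{noise}$

At most one round of a pair has a nonzero estimate. So $|Y_P|\le2+4/(3\gamma)\le32/\gamma$ on every sample path, and by (1),

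$$Y_P^2\le8+2\sum_{t\in P}\langle q_t+\pi,\widehat\ell_t^{\,2}\rangle.$$

By Lemma 2(a),

$$\mathbb E_P\widehat\ell_t^{\,2}=\frac{2f_e\ell_t^2}{(1+\epsilon_e)^2d_e^2},$$

which is at most $8w_e\ell_t/\gamma$ on $G$. There are at most $T/2$ pairs, so by (4), on $G$,

$$\sum_P\mathbb E_PY_P^2\le4T+\frac{16}\gamma(4B+V).$$

Apply Lemma 1 to the pairs in chronological order. On $G$, outside an event of probability at most $\rho$,

$$\mathbf{noise}\le\tfrac18\gamma T+\tfrac12(4B+V)+L\le L+\tfrac94B+\tfrac12V.\tag{10}$$

### B.3 Upper Bounding $\mathbf{ftrl}$

We use the usual exponential weights calculation (Auer et al., 2002). Since $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, in each context $c$,

$$\log\sum_ap_{t,c}(a)\exp\big(-\eta\widehat\ell_{t,c}(a)\big)\le\sum_ap_{t,c}(a)\Big(-\eta\widehat\ell_{t,c}(a)+\frac{\eta^2}2\widehat\ell_{t,c}(a)^2\Big).$$

Over the loss rounds, the left side telescopes to at least $-\log K-\eta\sum_t\widehat\ell_{t,c}(\pi_c)$. Averaging over $c\sim\nu$ gives

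$$\mathbf{ftrl}\le\frac{\log K}\eta+\frac\eta2\sum_t\langle p_t,\widehat\ell_t^{\,2}\rangle.$$

On $G$ we have $p_t\le2s_e$ and $\widehat\ell_t\le4w_e/\gamma$. By (G2) and (2), each epoch contributes at most $\frac4{3\gamma}\langle s_e,w_e\rangle\le\frac83K$ to the last term. Since $KT/L=B/(16\iota)$, on $G$,

$$\mathbf{ftrl}\le\tfrac{33}8L\log K+\tfrac14B.\tag{11}$$

### B.4 Combining the Pieces

By Lemma 3 and a union bound, $G$, (9) and (10) hold together with probability at least $1-(2KT+2)\rho\ge1-\delta$. Substituting (6), (9), (10) and (11) into (5), and using $V\ge0$ and $K\ge2$,

$$\mathrm{Reg}(\pi)\le3L+\tfrac{33}8L\log K+\tfrac{31}2B-\Big(\tfrac56-\tfrac{17}{32}\Big)V\le9L\log K+16B.$$

The unrounded value of $L$ is at least 2, because $\iota\ge2\log K$ and $KT\ge2$. Rounding therefore at most doubles it, and $L\log K\le2\sqrt{\iota KT\log K}$. Together with $B\le16\sqrt{\iota KT\log K}$, this yields

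$$\mathrm{Reg}(\pi)\le(18+256)\sqrt{\iota KT\log K}=274\sqrt{\iota KT\log K}.\qquad∎$$
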